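# Line Capacity Models and the Complexity of Optimal Power Flow: Lossless Weakly-Cyclic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The semidefinite programming (SDP) relaxation of optimal power flow (OPF) is known to be exact on lossless weakly-cyclic networks with cycles of size 3, provided there are no lower reactive limits and the line capacities bound voltage differences. It can fail under the nearly equivalent limits on angle, active power or apparent power. This paper asks whether the failure belongs to the relaxation or to the problem itself. We prove that each of these three limits makes OPF NP-hard on the same class of networks, even with arbitrarily narrow voltage bands and arbitrarily small angles. We then classify all semialgebraic limits that bound the absolute angle difference across a line by a function of its two voltage magnitudes. The classification concerns lossless networks without lower reactive limits, in which constant-impedance loads and unrated lines are allowed. On forests, OPF is a convex program if the limit is convex in $(|V_l|^2,|V_m|^2,\mathrm{Im}\{V_lV_m^*\})$, and it is NP-hard otherwise. With cycles of size 3, the same dichotomy holds with the real part in place of the imaginary part. With cycles of any fixed size at least 4, every limit that allows a maximum angle strictly between $0^\circ$ and $90^\circ$ at nominal voltage gives an NP-hard problem. All hardness results are reductions from Partition, and hence of the weak type. They follow from one principle: scaled copies of any single network with a nonconvex Pareto front already make OPF NP-hard.**

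## I. Introduction

The optimal power flow (OPF) problem seeks the cheapest voltage profile that meets the demand within the limits of the equipment. Its SDP relaxation solves many instances globally [1] and is exact on acyclic networks under suitable assumptions [2]–[4]. On meshed networks the set of feasible injections can be nonconvex [5], and the relaxation can fail with only three buses [6].

Madani, Sojoudi and Lavaei [7] trace the three-bus failure to the description of line capacity. They compare limits on angle difference, active power, apparent power and voltage difference, the last being a current limit. The four are interchangeable at unit voltage magnitudes and almost interchangeable in a narrow voltage band. Yet only the voltage-difference limit makes the relaxation always exact on lossless weakly-cyclic networks with cycles of size 3 and no lower reactive limits. Since the four problems are so close, one might expect that the other three merely need a better relaxation. This leads to the question studied here: *for which capacity models is the problem itself tractable?*

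Existing hardness results cannot answer this question. The paper [8] proves weak NP-hardness of feasibility on trees, using a prescribed reactive demand. The paper [9] proves strong NP-hardness on general lossless graphs, using angle differences of tens of degrees. Both fix all voltage magnitudes, which erases the distinction between the capacity models. The paper [10] proves hardness on weakly-cyclic graphs for the linear DC model with adjustable susceptances. The idea of attaching scaled two-state subnetworks to a common backbone is taken from [8] and [10].

In this work, we first show that the three other limits make OPF NP-hard on the networks of [7], however narrow the voltage band. Unless P = NP, no efficiently solvable relaxation can therefore be exact for them. In particular, replacing current ratings by apparent-power ratings changes the complexity of the problem. We then classify all semialgebraic capacity models on lossless forests and weakly-cyclic networks, allowing shunts and unrated lines, and excluding lower reactive limits. For cycles of size 4 or more, the model is assumed to restrict the angle at nominal voltage. The main tool is a general reduction that converts any nonconvex Pareto front into NP-hardness. Along the way we show that the injection region of a four-bus cycle of identical rated lines is nonconvex, a case left between the two parts of [7, Theorem 4].

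Our hardness results concern the optimal cost and use numbers written in binary. This is consistent with [11], where OPF on graphs of bounded treewidth is solved in time polynomial in the inverse of a relative tolerance. We also show that, on the networks of [7], a single SDP attains the optimal cost or less while exceeding apparent-power ratings by under 0.51% in a $\pm5\%$ voltage band.

**Notations:** The symbol $\mathrm i$ is the imaginary unit, $*$ is the conjugate transpose, and $(x)_+=\max\{x,0\}$. Vector inequalities are entrywise. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with rational coefficients.

**Definitions:** Following [7], a graph is *weakly cyclic* if no edge lies on two different cycles. It has *cycles of size $\ell$* if all of its cycles have $\ell$ edges.

## II. Optimal Power Flow

### A. Formulation

Consider a network with buses $\mathcal N=\{1,\dots,n\}$ and lines $\mathcal L$. Line $(l,m)$ has admittance $-\mathrm ib_{lm}$ with $b_{lm}>0$. Bus $k$ may carry a constant-impedance load, or *shunt*, of conductance $g_k\ge0$. With $\mathbf W=\mathbf V\mathbf V^*$, the net injections are

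$$P_k=g_kW_{kk}+\sum_{m\in\mathcal N(k)}b_{km}\mathrm{Im}\{W_{km}\},\qquad Q_k=\sum_{m\in\mathcal N(k)}b_{km}\big(W_{kk}-\mathrm{Re}\{W_{km}\}\big),\tag{1}$$

where $\mathcal N(k)$ is the set of neighbors of $k$. OPF minimizes $\sum_kf_k(P_k)$, for convex nondecreasing functions $f_k$, subject to the line limits and

$$P_k^{\min}\le P_k\le P_k^{\max},\qquad Q_k\le Q_k^{\max},\qquad \underline w_k\le W_{kk}\le\overline w_k.\tag{2}$$

The interval $[\underline w_k,\overline w_k]\subset(0,\infty)$ is the *band* of bus $k$. Constant-power loads are absorbed into the bounds and costs. As in [7, Theorem 2(a)], there is no lower reactive limit. The SDP relaxation allows any $\mathbf W\succeq0$, and it is *exact* if it has a rank-1 solution whenever it is feasible.

NP-hardness refers to deciding, for rational data, whether some feasible point has cost at most a given threshold. All of our hard instances have $P_k^{\min}=-\infty$, $Q_k^{\max}=+\infty$ and piecewise quadratic costs.

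### B. Capacity models

The triple $(u,w,r)=(W_{ll},W_{mm},\mathrm{Re}\{W_{lm}\})$ records the two voltage magnitudes of a line and its absolute angle difference $|\theta_{lm}|$. For angles up to $90^\circ$, it ranges over the convex set

$$\Omega=\{(u,w,r):\ u,w>0,\ 0\le r\le\sqrt{uw}\}.$$

**Definition 1.** *A capacity model is a relatively closed set $\mathcal C\subseteq\Omega$ such that*

$$(u,w,r)\in\mathcal C,\quad r\le r'\le\sqrt{uw}\quad\Longrightarrow\quad(u,w,r')\in\mathcal C.\tag{3}$$

*A line with model $\mathcal C$ must have its triple in $\mathcal C$. A line with model $\Omega$ is called unrated. The sine form of $\mathcal C$ is*

$$\mathcal C^{\rm s}=\{(u,w,s):\ s^2\le uw,\ (u,w,\sqrt{uw-s^2})\in\mathcal C\}.$$

Condition (3) says only that reducing the angle at fixed magnitudes never overloads the line. The sine form expresses the same limit through $s=\mathrm{Im}\{W_{lm}\}$. For a *rating* $\lambda>0$, the four limits of [7] are

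$$|\tan\theta_{lm}|\le\lambda\quad\Longleftrightarrow\quad uw\le(1+\lambda^2)r^2,\tag{4a}$$

$$|P_{lm}|\le\lambda b_{lm}\quad\Longleftrightarrow\quad uw-r^2\le\lambda^2,\tag{4b}$$

$$|S_{lm}|,|S_{ml}|\le\lambda b_{lm}\quad\Longleftrightarrow\quad\max\{u,w\}(u+w-2r)\le\lambda^2,\tag{4c}$$

$$|V_l-V_m|\le\lambda\quad\Longleftrightarrow\quad u+w-2r\le\lambda^2,\tag{4d}$$

where $P_{lm}$ and $S_{lm}$ are the active and complex line flows.

**Theorem 1.** *Let $\mathcal C$ be a semialgebraic capacity model. Consider lossless networks, with shunts allowed, in which every line has model $\mathcal C$ or is unrated.*

*a) On forests, OPF is a convex program in the variables $W_{kk}$ and $\mathrm{Im}\{W_{lm}\}$ if $\mathcal C^{\rm s}$ is convex. Otherwise it is NP-hard.*

*b) On weakly-cyclic networks with cycles of size 3, the SDP relaxation is convex and exact if $\mathcal C$ is convex. Otherwise OPF is NP-hard.*

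*c) Suppose that, between unit voltages, $\mathcal C$ allows exactly the angles $|\theta|\le\alpha$, where $0<\alpha<\pi/2$. For every $\ell\ge4$, OPF is NP-hard on weakly-cyclic networks with cycles of size $\ell$. This holds even with no shunts, no unrated lines, and all magnitudes fixed at 1.*

The positive statements remain true when different lines have different models. For an arbitrary model, the hard instances in Parts (a) and (b) use shunts and lines operating at $90^\circ$. The standard limits need neither.

**Theorem 2.** *Fix $\epsilon>0$ and one of the limits (4a), (4b), (4c). OPF is NP-hard on lossless weakly-cyclic networks with cycles of size 3 and no shunts, even if*

- *every line has a limit of the chosen type, with rating at most $\epsilon$;*
- *every band lies in $[1,1+\epsilon]$, and only one bus per cycle has a variable magnitude.*

*In these networks every feasible point satisfies $|\sin\theta_{lm}|\le\epsilon$ on every line.*

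Some variation in magnitude is necessary here, because at unit magnitudes all four limits can be rewritten as (4d).

All four sine forms are convex. For (4a) and (4b) they are $|s|\le\lambda\sqrt{uw/(1+\lambda^2)}$ and $|s|\le\min\{\lambda,\sqrt{uw}\}$. For (4c) and (4d), the sine form is the projection of the convex set

$$r\ge0,\qquad r^2+s^2\le uw,$$

intersected with $(\max\{u,w\}-r)^2+s^2\le\lambda^2$ or with $u+w-2r\le\lambda^2$, respectively. Indeed, raising $r$ to $\sqrt{uw-s^2}$ preserves these inequalities. Table I summarizes the consequences.

| Line limit | Forests | Cycles of size 3 | Cycles of size $\ell\ge4$ |
|---|---|---|---|
| Angle, active power or apparent power | convex | NP-hard | NP-hard |
| Voltage difference (current) | convex | exact SDP | NP-hard |

TABLE I: Complexity of lossless OPF on weakly-cyclic networks without lower reactive limits.

**Remark 1.** *Consider the limit $|V_l|^q|V_l-V_m|\le\lambda$, with $q$ and $\lambda\in(0,1)$ rational. It reads $r\ge(u+w-\lambda^2u^{-q})/2$, which defines a convex model exactly when $-1\le q\le0$. Thus apparent power ($q=1$) is hard on triangles, while current ($q=0$) is an endpoint of the tractable range. The other endpoint is a lower bound on the impedance $|V_l|/|I_{lm}|$ seen from one end of the line.*

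### C. Convex capacity models

The next lemma is essentially [7, Theorem 2(a)]. We give a constructive proof that does not use duality.

**Lemma 1.** *Consider a forest or a weakly-cyclic network with cycles of size 3. Let $\mathbf W\succeq0$ have a positive diagonal and satisfy $\mathrm{Re}\{W_{lm}\}\ge0$ on every line. Then there is a vector $\mathbf V$ such that $\mathbf V\mathbf V^*$ has the same diagonal and the same active injections as $\mathbf W$, and $\mathrm{Re}\{V_lV_m^*\}\ge\mathrm{Re}\{W_{lm}\}$ on every line.*

*Proof:* See the appendix. □

*Proof of the positive statements of Theorem 1:* On a forest, any line angles can be realized by bus voltages. We may therefore take $w_k=W_{kk}$ and $s_{lm}=-s_{ml}=\mathrm{Im}\{W_{lm}\}$ as variables, subject to $(w_l,w_m,s_{lm})\in\mathcal C^{\rm s}$. Then $P_k$ is linear. Moreover $Q_k$ is convex, since $\sqrt{w_kw_m-s_{km}^2}$ is concave. This gives Part (a).

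For Part (b), apply Lemma 1 to a solution of the relaxation. The magnitudes, active injections and cost are unchanged. No reactive injection increases, by (1), and the line limits hold by (3). □

A nonconvex model can be enlarged to a convex one at the price of an overload. The standard secant bound for $1/u$ makes this price small for apparent power.

**Corollary 1.** *Consider a feasible OPF with the limits (4c) on a lossless weakly-cyclic network with cycles of size 3, with all bands in $[\underline w,\overline w]$. One SDP relaxation yields voltages that satisfy (2), cost no more than the optimum, and exceed no apparent-power rating by more than the factor*

$$\frac{\underline w+\overline w}{2\sqrt{\underline w\,\overline w}}.$$

*Proof:* Replace (4c) by the convex model

$$u+w-2r\le\lambda^2\,\frac{\underline w+\overline w-x}{\underline w\,\overline w},\qquad x\in\{u,w\}.$$

This is a relaxation, because $1/x\le(\underline w+\overline w-x)/(\underline w\,\overline w)$ on the band. Its SDP relaxation is exact. The resulting voltages satisfy the claim because $x(\underline w+\overline w-x)\le(\underline w+\overline w)^2/4$. □

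For magnitudes between 0.95 and 1.05, the factor is below 1.0051.

## III. Injection Region

Let $\mathcal V$ be the compact set of voltage vectors that satisfy the bands and the line limits.

**Definition 2.** *The injection region $\mathcal P$ is the set of vectors $(P_1,\dots,P_n)$ attained on $\mathcal V$. The lifted region $\widehat{\mathcal P}$ is the set of vectors $(|V_1|^2,\dots,|V_n|^2,P_1,\dots,P_n)$ attained on $\mathcal V$. The network is Pareto-convex if $\mathcal P^+=\{x:\ x\ge y\text{ for some }y\in\mathcal P\}$ is convex.*

Without shunts, $\mathcal P$ is the intersection of $\mathcal P^+$ with the hyperplane $\sum_kP_k=0$. In that case, a nonconvex $\mathcal P$ rules out Pareto-convexity.

### A. From nonconvexity to hardness

A *scaled copy* of a network is obtained by multiplying all susceptances and shunts by some $a>0$. This leaves $\mathcal V$ unchanged and multiplies $\mathcal P$ by $a$.

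**Theorem 3.** *Let $\mathcal B$ be a fixed network, with rational data and semialgebraic capacity models, that is not Pareto-convex. Then OPF is NP-hard on the networks formed by a hub bus and scaled copies of $\mathcal B$, each joined to the hub by a path of two unrated lines. The added buses have magnitude 1 and no shunts.*

*If all buses of $\mathcal B$, with at most one exception, have magnitude fixed at 1, then the connecting lines may instead have any fixed semialgebraic model that allows a nonzero angle between unit voltages.*

*Proof:* See the appendix. □

The connecting lines create no cycles. Each hardness statement in Theorems 1 and 2 thus reduces to finding one small network that is not Pareto-convex. Two lemmas help with this.

**Lemma 2.** *Let $\beta$ be the susceptance of one line, with all bands and capacity models held fixed. If $\mathcal P$ or $\widehat{\mathcal P}$ is nonconvex at $\beta=0$, then it is nonconvex for all sufficiently small $\beta>0$.*

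*Proof:* The set $\mathcal V$ does not depend on $\beta$, and the injections converge uniformly on $\mathcal V$ as $\beta\to0$. The regions therefore converge in Hausdorff distance, and a compact limit of convex sets is convex. □

**Lemma 3.** *Suppose that a network without shunts has a nonconvex lifted region. Adding shunts and pendant unrated lines, with rational data, turns it into a network that is not Pareto-convex.*

*Proof:* Join each bus $k$ to a new bus $k'$ with the same band, by an unrated line of susceptance 1. Set $g_k=1/3$ and $g_{k'}=1$. If $P_k^0$ denotes the original injection, the new injections are

$$P_k=P_k^0+\tfrac13|V_k|^2-\mathrm{Im}\{V_{k'}V_k^*\},\qquad P_{k'}=|V_{k'}|^2+\mathrm{Im}\{V_{k'}V_k^*\}.$$

Since $\sum_kP_k^0=0$, we have

$$\sum_k(3P_k+P_{k'})=\sum_k|V_{k'}-\mathrm iV_k|^2.\tag{5}$$

The left side of (5) has positive coefficients. Its zero set in the new $\mathcal P^+$ therefore consists of the injections with $V_{k'}=\mathrm iV_k$ for all $k$, a choice that the new lines and bands allow. These injections are

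$$P_k=P_k^0-\tfrac23|V_k|^2,\qquad P_{k'}=2|V_k|^2.$$

Hence a hyperplane section of $\mathcal P^+$ is an injective linear image of the original lifted region, and it is not convex. □

### B. Forests and three-bus cycles

*Proof of hardness in Theorem 1(a):* Choose two points of $\mathcal C^{\rm s}$ with a convex combination outside $\mathcal C^{\rm s}$. Take a single line with model $\mathcal C$ and susceptance 1, and rational bands containing the magnitudes of both points. Its lifted region consists of the vectors $(u,w,s,-s)$ with $(u,w,s)\in\mathcal C^{\rm s}$ and $u,w$ in the bands. This set is nonconvex, so Lemma 3 and Theorem 3 apply. □

*Proof of hardness in Theorem 1(b):* Choose two points of $\mathcal C$ with a convex combination $(\bar u,\bar w,\bar r)\in\Omega\setminus\mathcal C$. Consider a triangle in which line $(1,3)$ has model $\mathcal C$ and susceptance $\beta$. The other two lines are unrated and have susceptance 1.

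Realize each of the two points by voltages $V_1,V_3$ with $\mathrm{Im}\{V_1V_3^*\}\le0$. Fix $t>0$ such that $V_1\ne tV_3$ in both realizations, and set $V_2=\mathrm i(V_1-tV_3)$. Then

$$\mathrm{Re}\{V_1V_2^*\}=-t\,\mathrm{Im}\{V_1V_3^*\}\ge0,\qquad\mathrm{Re}\{V_3V_2^*\}=-\mathrm{Im}\{V_1V_3^*\}\ge0.$$

So both voltage vectors lie in $\mathcal V$, once we choose rational bands that contain their magnitudes.

At $\beta=0$ we have $P_1=\mathrm{Im}\{V_1V_2^*\}$ and $P_3=\mathrm{Im}\{V_3V_2^*\}$. Every voltage vector then satisfies

$$\Lambda:=|V_1|^2+|V_2|^2+t^2|V_3|^2+2P_1-2tP_3=|V_2-\mathrm i(V_1-tV_3)|^2+2t\,\mathrm{Re}\{V_1V_3^*\}.\tag{6}$$

The quantity $\Lambda$ is a linear function on the lifted region, and it equals $2tr$ at each of our two vectors. If $\widehat{\mathcal P}$ were convex, some $\mathbf V\in\mathcal V$ would have $|V_1|^2=\bar u$, $|V_3|^2=\bar w$ and $\Lambda=2t\bar r$. By (6), it would satisfy $\mathrm{Re}\{V_1V_3^*\}\le\bar r$. Condition (3) would then place $(\bar u,\bar w,\bar r)$ in $\mathcal C$, a contradiction.

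Thus $\widehat{\mathcal P}$ is nonconvex at $\beta=0$, and by Lemma 2 also at some rational $\beta>0$. Lemma 3 and Theorem 3 finish the proof. □

### C. Angle, active-power and apparent-power limits

When solved for $r$, each of (4a)–(4c) gives a lower bound that is strictly concave in the larger squared magnitude. A triangle detects this concavity without the help of shunts.

*Proof of Theorem 2:* We may assume that $\epsilon\in(0,1)$ is rational. Take a triangle with $|V_1|=|V_2|=1$ and $w=|V_3|^2\in[1,1+\delta]$. Lines $(1,2)$ and $(2,3)$ have susceptance 1 and rating $\epsilon$. Line $(1,3)$ has susceptance $\beta$ and rating $\lambda$. The positive rationals $\lambda$, $\delta$ and $\beta$ will be chosen small, in that order, with $\lambda,\delta\le\epsilon$.

The limit on line $(1,3)$ is $\mathrm{Re}\{V_3V_1^*\}\ge h(w)$, where for (4a), (4b) and (4c) respectively

$$h(w)=\sqrt{\frac{w}{1+\lambda^2}},\qquad h(w)=\sqrt{w-\lambda^2},\qquad h(w)=\frac12\Big(1+w-\frac{\lambda^2}{w}\Big).\tag{7}$$

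Each $h$ is strictly increasing and strictly concave. For small $\delta$, it satisfies $0<h(w)<\sqrt w$ on the band. Define

$$c=\frac{\delta}{2\big(h(1+\delta)-h(1)\big)}>0,\qquad Z(w)=w+c^2-2c\,h(w).$$

The function $Z$ is strictly convex and has the same value at both ends of the band. Call this value $R^2$, with $R>0$. It is positive because $Z=(h-c)^2+w-h^2$.

Let $\beta=0$, and rotate the voltages so that $V_2=1$. Every point of $\mathcal V$ satisfies

$$P_3-cP_1=\mathrm{Im}\{V_3-cV_1\}\le|V_3-cV_1|\le\sqrt{Z(w)}\le R.\tag{8}$$

Equality throughout requires that $w$ be an endpoint of the band, that $\mathrm{Re}\{V_3V_1^*\}=h(w)$, and that $V_3=cV_1+\mathrm iR$. The last two conditions give

$$P_1=\mathrm{Im}\{V_1\}=\frac{h(w)-c}{R}.\tag{9}$$

Conversely, for either endpoint $w$, set

$$V_1=\frac{\sqrt{w-h(w)^2}+\mathrm i\,(h(w)-c)}{R},\qquad V_3=cV_1+\mathrm iR.$$

Direct substitution gives $|V_1|=1$, $|V_3|^2=w$ and $\mathrm{Re}\{V_3V_1^*\}=h(w)$, with equality in (8).

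It remains to check the other two lines. In all three cases of (7),

$$h(1)=1-\lambda^2/2+O(\lambda^4),\qquad h'(1)=1/2+O(\lambda^2).$$

In the limit $\delta\to0$ we thus have $h-c=O(\lambda^2)$ and $R=\lambda+O(\lambda^3)$, so that $V_1$ and $V_3$ are $1+O(\lambda)$. The limits of rating $\epsilon$ therefore hold if $\lambda$, and then $\delta$, are small enough.

By (9), the two endpoints give different values of $P_1$. Hence $P_3-cP_1$ attains its maximum over $\mathcal P$ at exactly two points, and $\mathcal P$ is not convex. By Lemma 2, this persists for some rational $\beta>0$. Only bus 3 has a variable magnitude, so Theorem 3 applies with connecting lines of the chosen type and rating $\epsilon$.

Finally, when $u,w\ge1$, each of (4a)–(4c) bounds $|\sin\theta_{lm}|$ by the rating. □

### D. Longer cycles

**Theorem 4.** *Consider a cycle of $\ell\ge4$ identical lossless lines, with no shunts, unit voltage magnitudes and angle limit $\alpha\in(0,\pi/2)$. Its injection region is not convex.*

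For $\ell\ge5$ this is [7, Theorem 4(b)], where the proof is sketched. The following argument also covers $\ell=4$.

*Proof:* Normalize the susceptances to 1 and orient the lines around the cycle. For small $\delta>0$, the vectors of line angles

$$\theta=(\alpha,\alpha,-\alpha,-\alpha,0,\dots,0),\qquad\theta'=(\alpha,\alpha-2\delta,-\alpha+\delta,-\alpha+\delta,0,\dots,0)$$

are feasible, since each sums to zero. Let $\bar f_e=(\sin\theta_e+\sin\theta_e')/2$ be the average flow on line $e$. The expansion

$$\arcsin\frac{\sin x+\sin y}{2}=\frac{x+y}{2}-\frac{(x-y)^2}{8}\tan\frac{x+y}{2}+O(|x-y|^4)$$

gives

$$\sum_e\arcsin\bar f_e=-\frac{\delta^2}{4}\tan\alpha+O(\delta^3)<0.$$

Any flow that produces the average of the two injection vectors has the form $\bar f_e+t$, with the same $t$ on all lines. The limit on the first line forces $t\le0$. The limit on the third forces $t\ge-\sin\alpha-\bar f_3=-O(\delta)$. For small $\delta$, the line angles therefore sum to a number in $(-2\pi,0)$. Such angles cannot come from bus voltages, so the average injection is infeasible. □

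*Proof of Theorem 1(c):* Apply Theorem 3 to the cycle of Theorem 4, giving the model $\mathcal C$ to all lines, including the connecting ones. □

## IV. Conclusions

On lossless weakly-cyclic networks with cycles of size 3 and no lower reactive limits, the capacity model decides the complexity of OPF. Voltage-difference limits give an exact SDP relaxation, whereas angle, active-power and apparent-power limits give NP-hard problems in arbitrarily narrow voltage bands. When shunts and unrated lines are allowed, the dividing line among semialgebraic models is convexity of one three-dimensional set, formed with the imaginary part of $V_lV_m^*$ on forests and with its real part on triangles. From size 4 on, no model that restricts the angle at nominal voltage to a proper nonzero range avoids hardness. The corresponding classification for lossy lines with a prescribed resistance-to-reactance ratio remains open.

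## Appendix

*Proof of Lemma 1:* Divide each $W_{lm}$ by $\sqrt{W_{ll}W_{mm}}$ and multiply $b_{lm}$ by the same number. This reduces the lemma to the case of a unit diagonal. It suffices to assign angles to each bridge and each triangle separately, with zero sum around each triangle.

On a bridge, take $\theta_{lm}=\arcsin\mathrm{Im}\{W_{lm}\}$. The flow is unchanged, and $\cos\theta_{lm}\ge\mathrm{Re}\{W_{lm}\}$ because $|W_{lm}|\le1$.

On a triangle with oriented lines $e\in\{12,23,31\}$, put

$$\alpha_e=\arccos\mathrm{Re}\{W_e\}\in[0,\pi/2],\qquad s_e=\mathrm{Im}\{W_e\},$$

so that $|s_e|\le\sin\alpha_e$. Write $W_{lm}=x_m^*x_l$ for complex unit vectors $x_1,x_2,x_3$, and regard these as points of a real sphere. The spherical distance from $x_1$ to $x_2$ is $\alpha_{12}$. The distances from $-\mathrm ix_3$ to $x_1$ and to $x_2$ are $\pi/2-\arcsin s_{31}$ and $\pi/2+\arcsin s_{23}$. The triangle inequality gives

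$$|\arcsin s_{23}+\arcsin s_{31}|\le\alpha_{12},\tag{10}$$

and the same holds after permuting the indices cyclically.

Now add a circulating flow $t$, which changes no injection, and let $\theta_e(t)=\arcsin(s_e+t/b_e)$. The values of $t$ with $|s_e+t/b_e|\le\sin\alpha_e$ for all $e$ form a compact interval containing 0. At its right endpoint, one line has $\theta_e=\alpha_e$ and the other two have $\theta_e\ge\arcsin s_e$. By (10), the sum of the three angles is nonnegative there. By the same argument, it is nonpositive at the left endpoint. Some $t$ in the interval therefore gives zero sum, with $\cos\theta_e(t)\ge\mathrm{Re}\{W_e\}$ on all three lines. □

*Proof of Theorem 3:* Throughout, $\mathcal P$ and $\mathcal P^+$ refer to $\mathcal B$. Constants in $O(\cdot)$ depend only on $\mathcal B$, on the model of the connecting lines, and on the choices made in Step 1.

*Step 1: two preferred states.* The Bunt–Motzkin theorem states that a closed subset of $\mathbb R^n$ is convex if every point of $\mathbb R^n$ has a unique nearest point in it [12]. Hence some $z$ has two distinct nearest points $p,p'$ in $\mathcal P^+$, at a distance $\rho$. The existence of $z,p,p'$ is a first-order statement with rational coefficients. By the Tarski–Seidenberg principle [13], we may take their coordinates to be real algebraic numbers.

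The set $\mathcal P^+$ is closed under increasing coordinates. It follows that $p,p'\ge z$, and that

$$\sum_i(y_i-z_i)_+^2\ge\rho^2\qquad\text{for all }y\in\mathcal P.\tag{11}$$

Since $p$ and $p'$ dominate $z$ and are equidistant from it, they differ in at least two coordinates. Choose such a coordinate $k$, and call bus $k$ the *terminal*. For the second assertion of the theorem, choose a terminal with magnitude fixed at 1. Assume that $p_k<p_k'$, and define

$$\mu=\frac{p_k+p_k'}2,\qquad d=\frac{p_k'-p_k}2,\qquad\nu=\mu-z_k\ge d>0,\qquad\tau=\rho^2-\nu^2-d^2,$$

$$F(y)=\sum_{i\ne k}(y_i-z_i)_+^2.$$

If $y\in\mathcal P$, $|\xi|\le d$ and $y_k\le\mu+\xi+\omega$ with $0\le\omega\le2$, then (11) gives

$$F(y)\ge\rho^2-(\nu+\xi+\omega)^2\ge\tau-2\nu\xi+d\,(d-|\xi|)-O(\omega).\tag{12}$$

For $\xi=-d$ and $\xi=d$, choose $y\in\mathcal P$ with $y\le p$ and $y\le p'$, respectively. These two points satisfy

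$$y_k\le\mu+\xi,\qquad F(y)\le\tau-2\nu\xi.\tag{13}$$

*Step 2: the instance.* The Partition problem asks, for positive integers $a_1,\dots,a_M$, whether $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j=\pm1$. It is NP-complete [14]. Put $A=\sum_ja_j$.

Let $\kappa>0$ be the largest value of $\sin\theta$ that a connecting line allows between unit voltages. This is an algebraic number. Let $\eta\in(0,1)$ be a constant, to be fixed below. In time polynomial in $\log A$, compute rational $\tilde z$, $\tilde\mu$ and $\tilde b$ with

$$\|\tilde z-z\|_\infty\le\eta/A,\qquad0\le\tilde\mu-\mu\le\eta/A,\qquad0\le\kappa\tilde b-d\le\eta/A.$$

For each $j$, take a copy of $\mathcal B$ scaled by $a_j$, together with a new intermediate bus. Join the hub to the intermediate bus with susceptance $a_j\tilde b$. Join the intermediate bus to the terminal of the copy with susceptance $a_jB$. Here $B$ is a rational constant large enough that this line can carry every flow in $[-a_jd,a_jd]$ at every admissible terminal magnitude.

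The injection is bounded above by 0 at the hub and at the intermediate buses, and by $a_j\tilde\mu$ at the terminal of copy $j$. There are no other injection bounds. Each bus $i\ne k$ of copy $j$ has the cost $a_j(P/a_j-\tilde z_i)_+^2$, where $P$ is its injection. All other costs are zero.

Given a feasible point, let $a_jy^j$, with $y^j\in\mathcal P$, be the injections into the lines and shunts of copy $j$. Let $a_j\xi_j$ be the flow from the hub toward that copy. The constraints imply

$$|\xi_j|\le\kappa\tilde b,\qquad y_k^j\le\tilde\mu+\xi_j,\qquad\sum_ja_j\xi_j\le0.\tag{14}$$

Conversely, any $y^j\in\mathcal P$ and $|\xi_j|\le d$ that satisfy (14) come from a feasible point. This is because the connecting lines are bridges, so each copy can be rotated independently. Since $\mathcal P$ is compact, the total cost is $\sum_ja_jF(y^j)+O(\eta)$.

*Step 3: the gap.* If a partition exists, take $\xi_j=\sigma_jd$ and the points of (13). The cost is at most $\tau A+O(\eta)$.

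Suppose that no partition exists, and take any feasible point. Let $\hat\xi_j$ be the point of $[-d,d]$ nearest to $\xi_j$, and let $X=\sum_ja_j\hat\xi_j$. By (14), we have $X\le\eta$ and $y_k^j\le\mu+\hat\xi_j+2\eta/A$. In particular, $-X\ge|X|-2\eta$. Summing (12) with weights $a_j$, and using $2\nu\ge d$, shows that the cost is at least

$$\tau A+d\Big(|X|+\sum_ja_j\big(d-|\hat\xi_j|\big)\Big)-O(\eta).$$

Let $\sigma_j$ be the sign of $\hat\xi_j$, chosen arbitrarily if $\hat\xi_j=0$. The integer $\sum_j\sigma_ja_j$ is nonzero, so

$$d\le\Big|\sum_ja_j\sigma_jd\Big|\le|X|+\sum_ja_j\big(d-|\hat\xi_j|\big).$$

The cost is therefore at least $\tau A+d^2-O(\eta)$.

Fix $\eta$ so that both $O(\eta)$ terms are smaller than $d^2/4$. Any rational threshold within $d^2/4$ of $\tau A+d^2/2$ then separates the two cases, and such a threshold can be computed in polynomial time. □

**Remark 2.** *The reduction does not depend on exact feasibility. Suppose that every constraint may be violated by a distance $\zeta$. The largest resulting distance of a normalized block injection from $\mathcal P$ is a semialgebraic function of $\zeta$ that tends to zero. It is therefore $O(\zeta^\gamma)$ for some $\gamma>0$, by the Łojasiewicz inequality [13]. The same holds for the excess in the first bound of (14). For $\zeta=\eta^KA^{-K}$ with a large constant $K$, these errors are absorbed by the $O(\eta)$ terms of Step 3. Thus OPF remains NP-hard when a feasibility tolerance is given in binary as part of the input.*
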